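\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\XX}{\mathcal{X}}

\title[Gradient iteration with unbounded controls]{A sharp growth condition for the gradient iteration in exit-time control on the half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the gradient (Picard) iteration for semilinear Hamilton--Jacobi--Bellman equations on the half-line whose Hamiltonian grows faster than linearly. The volatility and the boundary data are bounded and Lipschitz, and the volatility is bounded away from zero. Given $h$ with $h(r)/r$ nondecreasing, we prove that the iteration converges for all such data and all uniformly locally Lipschitz Hamiltonians dominated by $h$ if and only if $\int^{\infty} r\,h(r)^{-2}\,dr=\infty$. Thus the critical growth is $|p|\sqrt{\log|p|}$. If the integral is finite, there is a problem with a convex Hamiltonian which has a classical solution with bounded gradient, but whose iterates, started from zero, are unbounded at every interior point at time zero. For unit volatility and $H(p)=p^2/2$ this happens on every horizon, for suitable large smooth terminal rewards.
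\end{abstract}

\maketitle

\section{Introduction}

A simple way to solve a semilinear Hamilton--Jacobi--Bellman (HJB) equation is to evaluate the Hamiltonian at the current approximation, solve the resulting linear equation, and repeat. In stochastic control this procedure is known as the gradient iteration. For backward stochastic differential equations (BSDEs) it is the Picard iteration. Zawisza \cite{Z} used it to construct classical solutions for exit-time problems on the half-line, with uniform convergence of the iterates and their gradients. His controls take values in a compact set, so his Hamiltonian grows linearly in the gradient.

In many models the control is unbounded and is restrained only by a cost. The equation tolerates this well, since its theory extends to Hamiltonians of quadratic growth \cite{Lady, Kob}. We ask how much growth the \emph{iteration} tolerates. The answer is much less. For Hamiltonians dominated by a function $h$ with $h(r)/r$ nondecreasing, and under the regularity assumptions of Section 2, the exact condition is
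\begin{equation}\label{test}
\int_1^{+\infty}\frac{r\,dr}{h(r)^2}=+\infty .
\end{equation}
For example, let a drift $\alpha\in\mathbb{R}$ be available at the running cost $e^{|\alpha|^m}-1$, where $m\geq1$. Then the iteration converges for all bounded Lipschitz rewards if and only if $m\geq 2$. For every power cost $|\alpha|^m/m$, $m>1$, it diverges for some smooth reward.

The global convergence results known to us concern bounded drifts or Lipschitz generators. Kerimkulov et al.\ \cite{KSS} obtain an exponential rate on the whole space when the ratio of drift to volatility is bounded. Hutzenthaler et al.\ \cite{HKN} prove the rate $C^n/\sqrt{n!}$ for Lipschitz BSDEs and show that it is optimal. In their linear example the iterates become very large before they converge, and this overshoot is the linear form of the effect that we exploit. For quadratic generators the Picard map is a contraction when the data are small (Tevzadze \cite{Tev}). Systems with large data may have no solution at all (Frei and dos Reis \cite{FdR}), which is a different obstruction from ours. Failure of a discretized Picard scheme was observed numerically by Chassagneux et al.\ \cite{CCFZ}. The growth $|z|\sqrt{|\log|z||}$ occurs in Bahlali and El Asri \cite{BE}, who solve BSDEs by approximating the generator. We add two things to this picture.

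\begin{enumerate}
\item We prove that the exact iteration can diverge for a scalar equation which has a classical solution with bounded gradient. We have not found such a result in the literature, even for the quadratic Hamiltonian.
\item We show that \eqref{test} is necessary and sufficient for convergence in the class of Hamiltonians dominated by $h$. The same test decides the question for a single even convex Hamiltonian vanishing at zero, provided that it is of power or regular logarithmic type.
\end{enumerate}

Sufficiency is the easier half. It combines Kruzhkov's doubling of variables \cite{Kr} with a nonlinear Abel inequality, for which \eqref{test} is the known non-explosion condition (see Mydlarczyk \cite{My}). Necessity needs another idea. The iteration is not monotone, and it has a bounded fixed point, so explosion of a majorant proves nothing. We compare two speeds. The Hamiltonian transports mass with speed $H(p)/|p|$, whereas the $n$-th iterate can spread only over a distance of roughly $\sqrt n$. The iterates cannot keep up with the transport, and they grow in height instead. This in turn increases the speed. The transport is measured with a test function, in the spirit of Kaplan \cite{Ka}.

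Section 2 states the problem and the assumptions. Section 3 contains the main theorems, the proof of convergence and the application to control costs. Divergence is proved in Section 4.

\section{Problem description}

Fix $T>0$. Let $\OO:=(0,+\infty)\times[0,T)$ and $\partial_p\OO:=([0,+\infty)\times\{T\})\cup(\{0\}\times[0,T])$. We consider the problem
\begin{equation}\label{hjb}
\begin{cases}
D_tu+\tfrac{\sigma^2(x,t)}{2}D_x^2u+H(D_xu,u,x,t)=0, & (x,t)\in\OO,\\
u(x,t)=\beta(x,t), & (x,t)\in\partial_p\OO .
\end{cases}
\end{equation}
A classical solution is a solution of class $\mathcal{C}^{2,1}(\OO)\cap\mathcal{C}(\overline{\OO})$.

The motivating example is the process $dX_s=\alpha_s\,ds+\sigma(X_s,s)\,dW_s$, stopped at the time $\tau^\alpha$ at which it reaches zero. The control is real valued and the reward is
\[
\ee\Bigl[\beta(X_{T\wedge\tau^\alpha},T\wedge\tau^\alpha)-\int_t^{T\wedge\tau^\alpha}c(\alpha_s)\,ds\Bigr].
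\]
The associated HJB equation is \eqref{hjb} with
\begin{equation}\label{legendre}
H(p)=\sup_{\alpha\in\mathbb{R}}\bigl(\alpha p-c(\alpha)\bigr).
\end{equation}

A \emph{growth function} is a function $h:[1,+\infty)\to(0,+\infty)$ such that $h(r)/r$ is nondecreasing. Given such a function, we use the following assumptions.

\begin{itemize}
\item[{\bf A1)}] The coefficient $\sigma$ is bounded and Lipschitz in $(x,t)$, and $\sigma_0:=\inf|\sigma|>0$.
\item[{\bf A2)}] The datum $\beta$ is bounded and Lipschitz on $\partial_p\OO$, with Lipschitz constant $L_\beta$.
\item[{\bf A3)}] The Hamiltonian $H$ is Lipschitz on compact sets. For each $R>0$ it is Lipschitz in $(p,u)$ on $\{|p|+|u|\leq R\}$, uniformly in $(x,t)$. Moreover,
\[
|H(p,u,x,t)|\leq h(1+|p|+|u|).
\]
\end{itemize}
The Hamiltonians of \cite{Z} satisfy {\bf A3)} with a linear $h$.

Let $\XX$ be the class of functions $u$ on $\OO$ such that $u$ and $D_xu$ are bounded, and H\"older continuous on compact subsets of $\OO$. We use the following linear result \cite[Propositions 3.2 and 3.3]{Z}. Under {\bf A1)} and {\bf A2)}, if $f$ is bounded and H\"older continuous on compact subsets of $\OO$, then
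\begin{equation}\label{linear}
D_tu+\tfrac{\sigma^2}{2}D_x^2u+f=0\ \text{ in }\OO,\qquad u=\beta\ \text{ on }\partial_p\OO
\end{equation}
has a unique bounded classical solution. It is given by the Feynman--Kac formula, and its derivatives are H\"older continuous on compact sets. By Proposition \ref{gradient} below it belongs to $\XX$.

For $u\in\XX$ let $\mathcal{T}u$ be the solution to \eqref{linear} with $f=H(D_xu,u,x,t)$. The \emph{gradient iteration} started from $u_0\in\XX$ is the sequence
\[
u_{n+1}:=\mathcal{T}u_n,\qquad n\geq0.
\]

In the proofs we reverse time and write $v(x,s):=u(x,T-s)$ and $v_n(x,s):=u_n(x,T-s)$. The coefficients are reversed in the same way without a change of notation. We put $\|v(s)\|:=\sup_{x>0}|v(x,s)|$.

\section{Main result}

All our counterexamples have data of the form
\begin{equation}\label{data}
\sigma\equiv1,\qquad \beta(x,T)=Lg(x),\qquad \beta(0,t)=0,\qquad u_0\equiv0 .
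\end{equation}
Here $L\geq1$, and $g\geq0$ is any fixed smooth function with compact support in $(0,1)$ and $\max|g'|=1$.

\begin{thm}\label{main}
Let $h$ be a growth function.
\begin{enumerate}
\item[(a)] Suppose that \eqref{test} holds and that A1)--A3) are satisfied. Then \eqref{hjb} has exactly one classical solution $u\in\XX$. For every $u_0\in\XX$ there is $C>0$ such that
\[
\sup_{\OO}\bigl(|u_n-u|+|D_xu_n-D_xu|\bigr)\leq\frac{C^{n+1}}{\sqrt{n!}},\qquad n\geq0.
\]
\item[(b)] Suppose that \eqref{test} fails. Then there is an even convex $H=H(p)$ satisfying A3) with the following property. For every $T>0$ and all sufficiently large $L$, problem \eqref{hjb} with the data \eqref{data} has a classical solution in $\XX$, but
\begin{equation}\label{blow}
\limsup_{n\to+\infty}u_n(x,0)=+\infty\qquad\text{for every }x>0.
\end{equation}
\end{enumerate}
\end{thm}

Part (b) rests on the following theorem about individual Hamiltonians, which is proved in Section 4.

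\begin{thm}\label{div}
Let $H=H(p)$ be even and convex, with $H(0)=0$. Put $K(r):=H(r)/r$ and suppose that
\begin{equation}\label{finite}
\int^{+\infty}\frac{dr}{rK(r)^2}<+\infty .
\end{equation}
Assume one of the following conditions.
\begin{itemize}
\item[{\bf B1)}] The ratio $K(r^2)/K(r)$ has a finite limit $\varrho$ as $r\to+\infty$.
\item[{\bf B2)}] There are $q>1$ and $c,C>0$ such that $cr^q\leq H(r)\leq Cr^q$ for all large $r$.
\end{itemize}
Then for every $T>0$ there is $L_0$ such that \eqref{blow} holds for the data \eqref{data} with any $L\geq L_0$. Under B2) we have, more precisely,
\[
u_n(x,0)\geq c(x,T)\,L^{q^{n-1}/4},\qquad n\geq1,\ x>0,
\]
with a constant $c(x,T)>0$.
\end{thm}

We begin with a linear estimate. Its proof is Kruzhkov's argument \cite{Kr}, and it does not require the hitting time condition A4) of \cite{Z}.

\begin{prop}\label{gradient}
Assume A1) and A2). Let $u$ be a bounded classical solution to \eqref{linear}. Suppose that, in reversed time, $|f(x,s)|\leq F(s)$, where $F$ is bounded and upper semicontinuous. Then
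\[
\|v(s)\|+\|D_xv(s)\|\leq C_1\bigl(\sup|\beta|+L_\beta\bigr)+C_1\int_0^s\frac{F(r)}{\sqrt{s-r}}\,dr,
\]
where $C_1$ depends only on $T$ and $\sigma_0$.
\end{prop}

\begin{proof}
Approximating $F$ from above, we may assume that it is continuous. The maximum principle gives $\|v(s)\|\leq\sup|\beta|+\int_0^sF(r)\,dr$. Put
\[
\psi(z,s):=L_\beta z+\int_0^s\bigl(2F(r)+L_\beta\bigr)\operatorname{erf}\Bigl(\frac{z}{\sigma_0\sqrt{2(s-r)}}\Bigr)dr,\qquad z\geq0.
\]
This function is concave in $z$ and solves $D_s\psi=\frac12\sigma_0^2D_z^2\psi+2F+L_\beta$ for $z>0$. Hence
\begin{equation}\label{super}
D_s\psi\geq\tfrac a2D_z^2\psi+2F+L_\beta\qquad\text{for every }a\geq\sigma_0^2.
\end{equation}
The function $v(0,\cdot)$ is a uniform limit of smooth $L_\beta$-Lipschitz functions. So \eqref{super} and the maximum principle give $|v(x,s)-v(0,s)|\leq\psi(x,s)$.

On the wedge $x>y>0$ consider
\[
V(x,y,s):=\pm\bigl(v(x,s)-v(y,s)\bigr)-\psi(x-y,s).
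\]
It is bounded above, and it is nonpositive when $s=0$, $x=y$ or $y=0$. By \eqref{super} with $a=\sigma^2(x,s)+\sigma^2(y,s)$,
\[
D_sV\leq\tfrac12\sigma^2(x,s)D_x^2V+\tfrac12\sigma^2(y,s)D_y^2V .
\]
Therefore $V\leq0$, and
\[
\|D_xv(s)\|\leq D_z\psi(0+,s)=L_\beta+\frac{\sqrt2}{\sigma_0\sqrt\pi}\int_0^s\frac{2F(r)+L_\beta}{\sqrt{s-r}}\,dr. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We first bound the iterates. Choose $R_0$ larger than both $2+2C_1(\sup|\beta|+L_\beta)$ and $1+\sup|u_0|+\sup|D_xu_0|$. Put
\[
R_k:=2^kR_0,\qquad s_0:=0,\qquad s_{k+1}:=s_k+\Bigl(\frac{R_k}{8C_1h(R_k)}\Bigr)^2 .
\]
Since $\int_{R_k}^{R_{k+1}}rh(r)^{-2}dr\leq\frac32R_k^2h(R_k)^{-2}$, condition \eqref{test} gives $s_k\to+\infty$. Let $R(s):=R_k$ for $s\in[s_k,s_{k+1})$. We claim that
\[
1+\|v_n(s)\|+\|D_xv_n(s)\|\leq R(s),\qquad n\geq0,\ 0<s\leq T.
\]
This is clear for $n=0$. If it holds for $n$, apply Proposition \ref{gradient} with $F=h\circ R$. For $s\in[s_k,s_{k+1})$ we get
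\[
1+\|v_{n+1}(s)\|+\|D_xv_{n+1}(s)\|\leq\frac{R_0}2+\sum_{j=0}^k2C_1h(R_j)\sqrt{s_{j+1}-s_j}=\frac{R_0}2+\sum_{j=0}^k\frac{R_j}4\leq R_k .
\]

Let $B$ be the Lipschitz constant from A3) for $R=R(T)$. We apply Proposition \ref{gradient} repeatedly to the differences of the iterates, which have zero boundary data. This gives
\[
\|(v_{n+1}-v_n)(s)\|+\|D_x(v_{n+1}-v_n)(s)\|\leq 2R(T)\frac{(C_1B\sqrt{\pi s})^n}{\Gamma(1+n/2)} .
\]
So $u_n$ and $D_xu_n$ converge uniformly, at the stated rate, to some $u$ and $D_xu$.

The sources in the equations for $u_n$ are uniformly bounded. By interior $W^{2,1}_p$ estimates and the parabolic embedding theorem \cite[Chapter IV, \S10, and Chapter II, \S3]{Lady}, the functions $u_n$ and $D_xu_n$ are H\"older continuous on compact subsets of $\OO$, uniformly in $n\geq1$. Hence $u\in\XX$. Proposition \ref{gradient} shows that $\mathcal{T}u_n\to\mathcal{T}u$, so $u=\mathcal{T}u$ is a classical solution. The same iterated estimate, applied to the difference of two solutions in $\XX$, proves uniqueness.
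\end{proof}

Part (b) needs two more facts. The first is a standard barrier argument.

\begin{prop}\label{solvable}
Let $H=H(p)$ be even and convex, with $H(0)=0$ and $H(p)\leq cp^2$ for $|p|\geq1$, where $c>0$. Then for all $T>0$ and $L\geq1$, problem \eqref{hjb} with the data \eqref{data} has a classical solution $u\in\XX$. It satisfies $0\leq u\leq L$ and $|D_xu|\leq R:=Le^{2cL}$.
\end{prop}

\begin{proof}
The Hamiltonian $H_R:=\min\{H,H(R)\}$ is bounded and Lipschitz. Theorem \ref{main}(a) gives a solution for $H_R$, and $0\leq v\leq L$ by comparison.

Let $\phi(x):=(2c)^{-1}\log(1+2cRx)$. Then $\phi'=Re^{-2c\phi}$ and $\frac12\phi''=-c(\phi')^2$. On the interval where $\phi\leq L$ we have $\phi'\geq L\geq1$. There $\phi$ is a supersolution and $\phi\geq Lg$, so $v\leq\phi$. It follows that $0\leq v(x,s)\leq Rx$ for all $x\geq0$.

For $z>0$ the function $v(x+z,s)-v(x,s)$ solves a homogeneous linear equation with bounded drift. Its absolute value is at most $Rz$ on the parabolic boundary, and hence everywhere. Thus $|D_xv|\leq R$ and $H_R(D_xv)=H(D_xv)$.
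\end{proof}

\begin{prop}\label{minorant}
If a growth function $h$ violates \eqref{test}, then there is an even convex $H$ with $H(0)=0$ which satisfies A3), \eqref{finite}, and B1) with $\varrho=\sqrt2$.
\end{prop}

\begin{proof}
Put $K_h(r):=h(r)/r$, $r_j:=\exp(2^j)$ and $a_j:=2^jK_h(r_j)^{-2}$ for $j\geq0$. Since $a_j\leq2\int_{r_{j-1}}^{r_j}rh(r)^{-2}dr$ for $j\geq1$, the sequence $(a_j)$ is summable. Choose $1\leq b_i\uparrow+\infty$ with $\sum a_ib_i<+\infty$, and let
\[
\tilde a_j:=\sum_{i\geq0}a_ie^{-|j-i|/b_i}.
\]
Then $\tilde a_j\geq a_j$ and $\sum\tilde a_j<+\infty$. Moreover, $\tilde a_{j+1}/\tilde a_j\to1$. Indeed, for any $B$ the finitely many terms with $b_i<B$ are $o(\tilde a_j)$, and each of the other terms changes by a factor between $e^{-1/B}$ and $e^{1/B}$.

The numbers $k_j:=(2^j/\tilde a_j)^{1/2}$ satisfy $k_j\leq K_h(r_j)$ and $k_{j+1}/k_j\to\sqrt2$, so they increase from some index $j_0$ on. Let $\chi(r):=0$ for $r<r_{j_0+1}$, let $\chi(r_{j+1}):=k_j$ for $j\geq j_0$, and let $\log\chi$ be affine in $\log\log r$ between these points. Then $\chi$ is nondecreasing and slowly varying, $\chi\leq K_h$ on $[1,+\infty)$, and
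\[
\frac{\chi(r^2)}{\chi(r)}\to\sqrt2,\qquad\int_{r_{j_0+1}}^{+\infty}\frac{dr}{r\chi(r)^2}\leq2\sum_j\tilde a_j<+\infty .
\]
Put $H(p):=\int_0^{|p|}\chi(r)\,dr$. Then $H(p)\leq h(1+|p|)$, and $H(r)/r\sim\chi(r)$ by slow variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $H$ from Proposition \ref{minorant}. Then $H(r)=r(\log r)^{1/2+o(1)}$. Proposition \ref{solvable} provides the solution, and Theorem \ref{div} gives \eqref{blow}.
\end{proof}

We now return to control costs. We say that the iteration \emph{always converges} for $H$ if the conclusion of Theorem \ref{main}(a) holds for all $T>0$ and all $\sigma$, $\beta$ satisfying A1), A2).

\begin{prop}\label{costs}
\begin{enumerate}
\item[(i)] Let $H$ be even and convex, with $H(0)=0$ and $H(r)\sim r(\log r)^a(\log\log r)^b$, where $a>0$. The iteration always converges if and only if $a<\frac12$, or $a=\frac12$ and $b\leq\frac12$.
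\item[(ii)] Let $H$ be given by \eqref{legendre} with $c(\alpha)=e^{|\alpha|^m}-1$, $m\geq1$. The iteration always converges if and only if $m\geq2$.
\item[(iii)] Let $H$ be given by \eqref{legendre} with $c(\alpha)=|\alpha|^m/m$, $m>1$. Then for every $T>0$, \eqref{blow} holds for the data \eqref{data} with $L$ large.
\end{enumerate}
\end{prop}

\begin{proof}
In (i), B1) holds with $\varrho=2^a$. Apply Theorem \ref{main}(a) with $h(r)=r+H(r)$ when \eqref{finite} fails, and Theorem \ref{div} when it holds.

In (ii) we have $K(r)=\sup_\alpha(\alpha-c(\alpha)/r)\geq(\log r)^{1/m}-1$. By convexity of $c$, we also have $K(r)\leq\alpha$ whenever $\alpha>0$ and $c(\alpha)\geq\alpha r$. Hence $K(r)\sim(\log r)^{1/m}$, and (i) applies.

In (iii), $H(p)=|p|^q/q$ with $q=m/(m-1)$, so B2) holds.
\end{proof}

\begin{rem}
For $H(p)=p^2/2$ and the data \eqref{data}, the solution is the risk-sensitive value $\log\ee\,e^{\beta}$ for the stopped Brownian motion, and it lies between $0$ and $L$. For large $L$ the iterates nevertheless grow doubly exponentially in $n$. The proof of Proposition \ref{solvable} shows that the iteration with $H_R$ in place of $H$ converges to the correct solution. Truncation is common in numerical schemes (see e.g.\ \cite{BTW}), and here it cannot simply be omitted.
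\end{rem}

\begin{rem}
Theorem \ref{main} needs no regularity of $h$ beyond the monotonicity of $h(r)/r$. For a single convex Hamiltonian satisfying \eqref{finite}, we prove divergence only under B1) or B2). We do not know whether this restriction can be removed.
\end{rem}

\section{Divergence of the gradient iteration}

In this section $H$ is as in Theorem \ref{div} and the data are given by \eqref{data}. We put $K(0):=0$. The function $K$ is nondecreasing, and it tends to infinity by \eqref{finite}. Convexity gives
\begin{equation}\label{convex}
H(p)\geq K(a)(|p|-a),\qquad |H(p)-H(\bar p)|\leq2K\bigl(2\max\{|p|,|\bar p|\}\bigr)|p-\bar p|
\end{equation}
for all $p,\bar p\in\mathbb{R}$ and $a>0$. We work on a time interval $[0,S]$, where
\[
0<S\leq\min\{T/2,1/100\},\qquad 20\sqrt S\,H(2)\leq1 .
\]
The number $S$ may be decreased later, but it never depends on $L$. We also put $c_0:=\frac14\min\{1,\sqrt T\}$.

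Let $\gamma_s$ be the centred Gaussian density with variance $s$, and let $G_s(x,y):=\gamma_s(x-y)-\gamma_s(x+y)$. With $f_n:=H(D_xv_n)\geq0$ we have
\begin{equation}\label{duhamel}
v_{n+1}(x,s)=L\int_0^1G_s(x,y)g(y)\,dy+\int_0^s\!\!\int_0^{+\infty}G_{s-r}(x,y)f_n(y,r)\,dy\,dr .
\end{equation}
In particular $v_n\geq0$, $\|D_xv_1(s)\|\leq L$, and $s\mapsto\|D_xv_n(s)\|$ is continuous, with the value $L$ at $s=0$ for $n\geq1$. For $x,y\geq0$ and $s\leq1$, direct computation gives
\begin{equation}\label{kernel}
G_s(x,y)+|D_xG_s(x,y)|\leq5s^{-1/2}\gamma_{2s}(x-y),\qquad|D_xG_s(x,y)|\leq s^{-3/2}y .
\end{equation}
Put $w_n:=v_n+|D_xv_n|$. Using the odd extension of $g$ in the first term of \eqref{duhamel}, we obtain for every $\eta\geq0$ and $s\leq S$
\begin{equation}\label{basic}
w_{n+1}(x,s)\leq2Le^{\eta^2s-\eta(x-1)}+5\int_0^s\!\!\int_0^{+\infty}\frac{\gamma_{2(s-r)}(x-y)}{\sqrt{s-r}}f_n(y,r)\,dy\,dr .
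\end{equation}
We shall combine this with the identity $\int_{\mathbb{R}}\gamma_{2s}(x-y)e^{-\eta y}dy=e^{\eta^2s-\eta x}$.

The size of an iterate is measured by its mass
\[
m_n(Y,s):=\int_0^Yx\,v_n(x,s)\,dx .
\]
We have $G_t(x,y)=\sqrt{2/(\pi t)}\,e^{-(x^2+y^2)/(2t)}\sinh(xy/t)$, and the sources are nonnegative. Taking $t=T-s\in[T/2,T]$, we get
\begin{equation}\label{final}
u_n(x,0)=v_n(x,T)\geq c(x,T)\,e^{-Y^2/T}m_n(Y,s),\qquad s\leq S,
\end{equation}
with $c(x,T)>0$ for $x>0$. So it is enough to produce a large mass not too far from the origin.

\begin{defin}
A number $Y\geq1$ \emph{screens} the pair $(n,t)$ if $w_k(x,s)\leq2$ for all $k\leq n$, $x\geq Y$ and $s\leq t$.
\end{defin}

The next proposition says that screened iterates must grow.

\begin{prop}\label{growth}
Let $n,N\geq1$, $s\geq0$, $\tau>0$ and $s+N\tau\leq S$. Suppose that $Y$ screens $(n+N,s+N\tau)$. Let $1\leq\eta\leq a$ be such that
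\[
K(a)\geq1,\qquad\rho:=\tfrac12K(a)\eta\tau\geq1,\qquad m_n(Y,s)\geq8ae^{\eta Y}.
\]
Then $m_{n+N}(Y,s+N\tau)\geq\rho^Ne^{-\eta Y}m_n(Y,s)$.
\end{prop}

\begin{proof}
For $k\geq1$ and a smooth $\phi$ with $\phi(0)=0$ we have, in the time-integrated sense,
\begin{equation}\label{parts}
\frac d{dr}\int_0^Y\phi v_k\,dx=\tfrac12\bigl(\phi D_xv_k-\phi'v_k\bigr)(Y,r)+\tfrac12\int_0^Y\phi''v_k\,dx+\int_0^Y\phi f_{k-1}\,dx .
\end{equation}
There is no term at $x=0$, because $v_k(0,r)=0$ and $D_xv_k$ is bounded.

Take $\phi(x)=\sinh(\eta x)$. Put $Z_k:=\int_0^Y\phi v_k\,dx$ and $B:=ae^{\eta Y}$. By screening, the boundary term in \eqref{parts} is at least $-\eta e^{\eta Y}\geq-B$. By \eqref{convex}, integration by parts and $\phi'\geq\eta\phi$,
\[
\int_0^Y\phi f_{k-1}\,dx\geq K(a)\int_0^Y\phi\,(-D_xv_{k-1}-a)\,dx\geq K(a)\bigl(\eta Z_{k-1}-2B\bigr).
\]
Hence, for $1\leq k\leq n+N$ and up to the time $s+N\tau$,
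\[
Z_k'\geq-B,\qquad Z_k'\geq K(a)\eta\,(Z_{k-1}-3B).
\]
Suppose that $Z_{k-1}(r)\geq8B$. By the first inequality, $Z_{k-1}-3B\geq\frac12Z_{k-1}(r)$ on $[r,r+\tau]$. By the second and $Z_k(r)\geq0$, we get $Z_k(r+\tau)\geq\rho Z_{k-1}(r)\geq8B$. We repeat this step $N$ times, starting from $Z_n(s)$, and use $\eta m_k\leq Z_k\leq\eta e^{\eta Y}m_k$.
\end{proof}

We need two screening estimates. The first uses no information about the iterates.

\begin{prop}\label{crude}
Let $\Pi_0:=0$ and $\Pi_{n+1}:=2L+H(\Pi_n)$. For $n\geq1$, every $Y\geq1+2\sqrt{S\log\Pi_n}$ screens $(n,S)$.
\end{prop}

\begin{proof}
We claim that $w_n(x,s)\leq\Pi_ne^{\eta^2s-\eta(x-1)}$ for all $\eta\geq0$. Suppose that this holds for $n$. The case $\eta=0$ gives $f_n\leq K(\Pi_n)w_n$, so $f_n\leq H(\Pi_n)e^{\eta^2s-\eta(x-1)}$. Now \eqref{basic} and $10\sqrt S\leq1$ give the claim for $n+1$. It remains to take $\eta=(x-1)/(2S)$ and to note that $(\Pi_n)$ is nondecreasing.
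\end{proof}

The second estimate is needed only when $\varrho=\sqrt2$. It shows that if the gradients have been large only for a short time, then only that short time matters.

\begin{prop}\label{fine}
Let $\theta\geq0$, $0<\delta\leq\Delta$ and $t\leq\min\{S,\theta+\Delta\}$. Put $b(s):=\bigl(1+(\theta-s)_+/\delta\bigr)^{-1}$. Suppose that for some $\kappa>0$
\begin{equation}\label{past}
K\bigl(2\|D_xv_k(s)\|\bigr)\leq\kappa\,b(s)^7,\qquad k\leq n,\ s\leq t.
\end{equation}
\begin{enumerate}
\item[(i)] For every $\eta>0$, the pair $(n,t)$ is screened by every
\[
Y\geq1+\frac{\log(2L)}{\eta\,b(0)^2}+4\eta\Delta+18\,n\,\kappa^{1/2}\eta^{-3/2}.
\]
\item[(ii)] With an absolute constant $C$,
\[
\|D_x(v_{k+1}-v_k)(s)\|\leq2^{-k}Le^{C\kappa^2\Delta},\qquad k\leq n,\ s\leq t .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Put $\eta_s:=\eta b(s)^2$. This function is nondecreasing, and $\int_0^tb^2\,ds\leq\delta+\Delta\leq2\Delta$. Splitting the integral into the sets $\{2^{-i-1}<b\leq2^{-i}\}$, we find
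\begin{equation}\label{dyadic}
\int_0^s\frac{b(r)^3}{\sqrt{s-r}}\,e^{-\eta_r^2(s-r)}\,dr\leq\sum_{i\geq0}8^{-i}\,\frac{4^{i+1}\sqrt\pi}{\eta}\leq\frac{15}\eta .
\end{equation}

(i) Let $\omega:=18\kappa^{1/2}\eta^{-3/2}$ and
\[
\xi(s):=1+\frac{\log(2L)}{\eta_0}+2\int_0^s\eta_r\,dr,\qquad E_k(x,s):=e^{\eta_s(\xi(s)+k\omega-x)},\qquad\bar E_k:=\max\{1,E_k\}.
\]
It suffices to prove that $w_k\leq2\bar E_k$ for $k\leq n$ and $s\leq t$. This is trivial for $k=0$. Suppose that it holds for some $k<n$. Where $w_k>2$ we have $\bar E_k=E_k$, so by \eqref{past}
\[
f_k\leq H(2)+2\kappa b^7E_k .
\]
For $r<s$ we have $\xi(s)-\xi(r)\geq2\eta_r(s-r)$ and $\eta_r\leq\eta_s$. Therefore
\begin{align*}
\int_{\mathbb{R}}\gamma_{2(s-r)}(x-y)E_k(y,r)\,dy&\leq e^{-\eta_r^2(s-r)-\eta_r\omega}\,e^{\eta_r(\xi(s)+(k+1)\omega-x)}\\
&\leq e^{-\eta_r^2(s-r)}(\eta\omega)^{-2}b(r)^{-4}\,\bar E_{k+1}(x,s),
\end{align*}
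where we used $e^{-z}\leq z^{-2}$. The first term of \eqref{basic}, taken with the parameter $\eta_0$, is at most $e^{\eta_0(\xi(s)-x)}\leq\bar E_{k+1}(x,s)$. Together with \eqref{dyadic} this gives
\[
w_{k+1}\leq\Bigl(1+10\sqrt S\,H(2)+\frac{150\kappa}{\eta^3\omega^2}\Bigr)\bar E_{k+1}\leq2\bar E_{k+1}.
\]

(ii) Let $d_k(s)$ be the left-hand side. Then $d_0\leq L$. For $1\leq k\leq n$, \eqref{convex}, \eqref{kernel} and \eqref{past} give
\[
d_k(s)\leq10\kappa\int_0^s\frac{b(r)^7}{\sqrt{s-r}}\,d_{k-1}(r)\,dr .
\]
Take $\eta=300\kappa$. Induction and \eqref{dyadic} yield $d_k(s)\leq2^{-k}L\exp\bigl(\int_0^s\eta_r^2\,dr\bigr)$, and the last integral is at most $2\eta^2\Delta$.
\end{proof}

Under B1), monotonicity of $K$ gives
\begin{equation}\label{index}
K(e^\ell)=\ell^{\,\nu+o(1)}\quad\text{as }\ell\to+\infty,\qquad\nu:=\log_2\varrho .
\end{equation}
So \eqref{finite} forces $\varrho\geq\sqrt2$, and there are three cases to consider. In each of them, an inequality asserted for large $L$ holds uniformly in all the indices.

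\begin{proof}[Proof of Theorem \ref{div} under B2)]
For $n\geq1$ put
\[
\lambda_n:=q^{n-1}\log L,\qquad Y_n:=c_0\sqrt{\lambda_n},\qquad s_n:=S(1-2^{1-n}),\qquad\mu_n:=\log m_n(Y_n,s_n).
\]
Since $\Pi_{n+1}\leq C\Pi_n^q$, we have $\log\Pi_n\leq2\lambda_n$ for large $L$. Choose $S$ with $2\sqrt{2qS}\leq c_0/2$. By Proposition \ref{crude}, $Y_n$ screens $(n+1,S)$ for large $L$.

We prove by induction that $\mu_n\geq\lambda_n/2$. Note that $\mu_1=\lambda_1+O(1)$. Suppose that the bound holds up to $n$, and apply Proposition \ref{growth} with
\[
N=1,\qquad\eta=1,\qquad\tau=2^{-n}S,\qquad a=\tfrac18e^{\mu_n-Y_n}.
\]
Since $n+Y_n\leq C\sqrt{\lambda_n}$, we have $\log\rho\geq(q-1)\mu_n-C\sqrt{\lambda_n}\geq0$, so its assumptions hold for large $L$. We obtain $\mu_{n+1}\geq q\mu_n-C\sqrt{\lambda_n}$, with $C$ independent of $n$ and $L$. Consequently
\[
\frac{\mu_{n+1}}{\lambda_{n+1}}\geq\frac{\mu_1}{\lambda_1}-C\sum_{k\geq1}\lambda_k^{-1/2}\geq\frac12
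\]
for large $L$. As $Y_n^2/T\leq\lambda_n/16$, inequality \eqref{final} gives $u_n(x,0)\geq c(x,T)e^{\lambda_n/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{div} under B1) with $\varrho>\sqrt2$]
Let $\varepsilon:=\frac13(\nu-\frac12)$. For $j\geq0$ put
\[
\lambda_j:=2^{j-1}\log L,\qquad Y_j:=c_0\sqrt{\lambda_j},\qquad N_j:=\Bigl\lceil\frac{2\lambda_j}{\varepsilon\log\lambda_j}\Bigr\rceil,\qquad\tau_j:=\lambda_j^{-1-\varepsilon}.
\]
Let $n_0:=1$, $s_0:=0$, $n_{j+1}:=n_j+N_j$ and $s_{j+1}:=s_j+N_j\tau_j$. For large $L$ we have $n_{j+1}\leq C\lambda_j/\log\lambda_j$. By \eqref{index}, if $n\geq1$ and $\log\Pi_n\leq\lambda_j^2$, then
\[
\Pi_{n+1}\leq(1+K(\Pi_n))\Pi_n\leq\lambda_j^{2\nu+1}\Pi_n .
\]
Hence $\log\Pi_{n_{j+1}}\leq C\lambda_j$ for large $L$, with $C$ depending only on $\nu$. Choose $S$ with $2\sqrt{CS}\leq c_0/2$. Then, for large $L$, the number $Y_j$ screens $(n_{j+1},S)$ and $s_j\leq\sum_i\lambda_i^{-\varepsilon}\leq S$.

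We claim that $m_{n_j}(Y_j,s_j)\geq e^{\lambda_j}$. For $j=0$ this reads $L\int xg\,dx\geq\sqrt L$. If it holds for $j$, apply Proposition \ref{growth} with $N=N_j$, $\tau=\tau_j$, $\eta=\sqrt{\lambda_j}$ and $a=e^{\lambda_j/2}$. Here $\eta Y_j\leq\lambda_j/4$ and $\rho=\lambda_j^{2\varepsilon+o(1)}\geq\lambda_j^\varepsilon$. Thus $\rho^N\geq e^{2\lambda_j}$, and the claim follows for $j+1$. Now \eqref{final} gives \eqref{blow}.
\end{proof}

In the last case Proposition \ref{crude} is too weak, because it lets the iterates spread during the whole of $[0,S]$. We select stages at which the gradients have grown recently and apply Proposition \ref{fine} there. The selection is similar to the use of P\'olya peaks in function theory.

\begin{proof}[Proof of Theorem \ref{div} under B1) with $\varrho=\sqrt2$]
There are five steps. The letters $C$ and $C_2,C_3,C_4\geq1$ denote absolute constants. In particular, they do not depend on the numbers
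\[
R:=2C_4,\qquad Q:=2+2C_4R^{3/2},\qquad I:=\lceil2Q\rceil,\qquad M:=2^{I+3},
\]
which are fixed before $L$ is chosen.

{\bf Step I} (Records) For $j\geq-1$ put
\[
\ell_j:=2^j\log L,\qquad A_j:=e^{\ell_j},\qquad K_j:=K(A_j),\qquad\delta_j:=M\ell_jK_j^{-2}.
\]
As $L\to+\infty$, we have $\delta_{j+1}/\delta_j\to1$ uniformly in $j$. By \eqref{finite},
\[
\sum_{j\geq0}\delta_j\leq2M\int_{\sqrt L}^{+\infty}\frac{dr}{rK(r)^2}\to0 .
\]
So for large $L$ we have $1\leq K_j\leq\ell_j$ and
\begin{gather}
2^{-1/16}\leq\frac{\delta_{j+1}}{\delta_j}\leq2^{1/16},\qquad2^{7/16}\leq\frac{K_{j+1}}{K_j}\leq2,\label{ratios}\\
\delta_j+\dots+\delta_{j+I-1}\geq Q\delta_j,\qquad(Q+1)\sum_{j\geq0}\delta_j\leq S .\label{budget}
\end{gather}
With the convention $\inf\emptyset=+\infty$, define
\[
\vartheta_n(A):=\inf\Bigl\{s\in[0,S]\;\Big|\;\max_{k\leq n}\|D_xv_k(s)\|\geq A\Bigr\},\qquad\theta_j:=\inf_n\vartheta_n(A_j).
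\]
Put $\Phi_j:=\delta_0+\dots+\delta_{j-1}-\theta_j$, so that $\Phi_0=\theta_0=0$. Call $j\geq0$ a \emph{record} if $\Phi_j\geq\Phi_i$ for all $0\leq i\leq j$. The index $0$ is a record.

From now on $j$ is a fixed record, and
\[
\theta:=\theta_j,\qquad\delta:=\delta_j,\qquad\Lambda:=K_j^2\delta=M\ell_j .
\]
By definition,
\begin{equation}\label{record}
\theta-\theta_i\leq\delta_i+\dots+\delta_{j-1},\qquad0\leq i\leq j .
\end{equation}
In particular, $\theta+Q\delta\leq S$ by \eqref{budget}. Our aim is to show that $\theta_{j+I}\leq\theta+Q\delta$.

{\bf Step II} (A bound for the number of iterations) Let $b$ be as in Proposition \ref{fine}. If $s<\theta$, choose $1\leq i\leq j$ with $\theta_{i-1}\leq s<\theta_i$. By \eqref{ratios} and \eqref{record}, for every $k$,
\[
K\bigl(2\|D_xv_k(s)\|\bigr)\leq K_{i+1}\leq2\cdot2^{-7(j-i)/16}K_j,\qquad\frac1{b(s)}\leq C2^{(j-i)/16}.
\]
Similarly, $1/b(0)\leq C2^{j/16}$. For $s\geq\theta$ we have $b(s)=1$. Hence, for any $i\geq0$, the bound
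\begin{equation}\label{cap}
\|D_xv_k(s)\|\leq A_{j+i+1},\qquad k\leq n,\ s\leq t,
\end{equation}
implies \eqref{past} with $\kappa=CK_{j+i}$.

Define
\[
n_0:=\lceil C_2\Lambda\rceil,\qquad n_{i+1}:=n_i+\lceil2\ell_{j+i}\rceil,\qquad t_i:=\vartheta_{n_i}\bigl(\tfrac12A_{j+i}\bigr).
\]
The choice of $M$ gives $n_{I+1}\leq(C_2+2)\Lambda$. We claim that
\begin{equation}\label{start}
t_0\leq\theta+\delta .
\end{equation}
Choose $n\geq n_0$ with $t:=\vartheta_n(A_j)\leq\theta+\delta$. Then \eqref{cap} holds with $i=0$. Apply Proposition \ref{fine}(ii) with $\Delta=\delta$. Since $\log L\leq\Lambda$, a sufficiently large absolute constant $C_2$ gives
\[
\|D_x(v_k-v_{n_0})(t)\|\leq2^{1-n_0}Le^{C\Lambda}\leq1,\qquad n_0\leq k\leq n .
\]
So $\|D_xv_k(t)\|\geq A_j-1\geq\frac12A_j$ for some $k\leq n_0$, which proves \eqref{start}.

{\bf Step III} (Screening) Let $0\leq i\leq I$, $n\leq n_{I+1}$ and $t\leq\theta+Q\delta$, and suppose that \eqref{cap} holds. Apply Proposition \ref{fine}(i) with $\Delta=Q\delta$ and $\eta=K_j/R$. We have
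\[
1\leq K_j\delta,\qquad\frac{\log(2L)}{\eta\,b(0)^2}\leq\frac{CR\ell_j}{K_j}\leq CRK_j\delta,\qquad n\leq(C_2+2)K_j^2\delta .
\]
It follows that $(n,t)$ is screened by
\[
Y_i:=K_j\delta\Bigl(\frac{4Q}R+C_3R^{3/2}\sqrt{K_{j+i}/K_j}\Bigr).
\]
For $i\leq I$ the bracket is bounded independently of $j$ and $L$, and $(K_j\delta)^2=M\ell_j\delta$. Since $\delta$ is small for large $L$, we may assume that
\begin{equation}\label{near}
1\leq Y_i\leq c_0\sqrt{\ell_j},\qquad0\leq i\leq I .
\end{equation}
Put $\Delta_i:=300\,Y_i/K_{j+i}$. By \eqref{ratios}, the ratios $K_j/K_{j+i}$ decay geometrically in $i$. Hence
\begin{equation}\label{total}
\sum_{i=0}^I\Delta_i\leq C_4\delta\Bigl(\frac QR+R^{3/2}\Bigr)=(Q-1)\delta .
\end{equation}
This fixes $C_4$ in terms of $C_3$ and explains the choice of $R$ and $Q$.

{\bf Step IV} (From the gradient to the mass) We show that if $0\leq i\leq I$ and $t_i\leq\theta+Q\delta$, then
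\begin{equation}\label{mass}
m_k(Y_i,t_i)\geq A_{j+i}^{3/4}\qquad\text{for some }1\leq k\leq n_i .
\end{equation}
If $j=i=0$, then $t_0=0$ and $m_1(Y_0,0)=L\int xg\,dx$, so \eqref{mass} holds for large $L$.

Otherwise $A:=\frac12A_{j+i}\geq\frac12L^2>L$. By continuity, the gradients of the iterates with index at most $n_i$ are bounded by $A$ on $[0,t_i]$, and $\|D_xv_k(t_i)\|=A$ for some $1\leq k\leq n_i$. By Step III, $Y_i$ screens $(n_i,t_i)$. So on $[0,t_i]$ we have $f_{k-1}\leq K_{j+i}A$ everywhere, and $f_{k-1}\leq H(2)$ for $y\geq Y_i$.

Let $\tau:=(20K_{j+i})^{-2}$. Differentiate \eqref{duhamel} in $x$ and split the double integral into the part where $y\geq Y_i$, the part where $y<Y_i$ and $r\geq t_i-\tau$, and the rest. By \eqref{kernel},
\[
A\leq L+\frac12+\frac A2+\tau^{-3/2}J,\qquad J:=\int_0^{t_i}\!\!\int_0^{Y_i}y\,f_{k-1}(y,r)\,dy\,dr .
\]
Identity \eqref{parts} with $\phi(x)=x$ now gives
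\[
m_k(Y_i,t_i)\geq J-Y_i\geq\frac{\frac14A_{j+i}-L-\frac12}{(20K_{j+i})^3}-Y_i .
\]
Here $L\leq A_{j+i}^{1/2}$, while $K_{j+i}$ and $Y_i$ do not exceed $\log A_{j+i}$. This proves \eqref{mass} for large $L$.

{\bf Step V} (The next record) We prove by induction that
\begin{equation}\label{advance}
t_{i+1}\leq t_i+\Delta_i,\qquad0\leq i\leq I .
\end{equation}
Suppose that this holds for all indices smaller than $i$. Then $t_i+\Delta_i\leq\theta+Q\delta$ by \eqref{start} and \eqref{total}. If \eqref{advance} fails for $i$, then \eqref{cap} holds with $n=n_{i+1}$ and $t=t_i+\Delta_i$. By Step III, $Y_i$ screens this pair.

Write $\ell:=\ell_{j+i}$ and take $k$ from \eqref{mass}. Apply Proposition \ref{growth}, starting from the $k$-th iterate at the time $t_i$, with
\[
N=\lceil2\ell\rceil,\qquad\tau=\frac{\Delta_i}N,\qquad a=e^{\ell/2},\qquad\eta=\frac\ell{8Y_i}.
\]
For large $L$ we have $1\leq\eta\leq a$ by \eqref{near}, and $8ae^{\eta Y_i}=8e^{5\ell/8}\leq e^{3\ell/4}$. Since $K(a)\geq\frac12K_{j+i}$ and $N\leq3\ell$, we also have $\rho\geq300/96>e$. Therefore
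\[
m_{k+N}(Y_i,t_i+\Delta_i)\geq e^{2\ell+5\ell/8}.
\]
On the other hand, $k+N\leq n_{i+1}$, so \eqref{cap} gives $v_{k+N}(x,t_i+\Delta_i)\leq e^{2\ell}x$. The same mass is then at most $e^{2\ell}Y_i^3\leq e^{2\ell}\ell^{3/2}$. This is a contradiction for large $L$, and \eqref{advance} follows.

Since $\frac12A_{j+I+1}\geq A_{j+I}$, we conclude that $\theta_{j+I}\leq t_{I+1}\leq\theta+Q\delta$. By \eqref{budget}, this gives $\Phi_{j+I}\geq\Phi_j$. Any index maximizing $\Phi$ over $\{j+1,\dots,j+I\}$ is therefore a record, so there are infinitely many records.

For each record $j$, Step IV with $i=0$, together with \eqref{near} and \eqref{final}, provides an index $k$ such that
\[
u_k(x,0)\geq c(x,T)\,e^{3\ell_j/4-\ell_j/16},\qquad x>0 .
\]
Each iterate is bounded and $\ell_j\to+\infty$, so \eqref{blow} holds.
\end{proof}

\end{document}
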